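# Regret at Reported Points versus Regret at Sampled Points in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of Tran-The et al. (2022) for expected improvement (EI) charges an algorithm for the points it *reports*. The bounds with which it is compared charge for the points that are *sampled*. For Matérn and squared exponential kernels the two criteria have the same minimax exponent. We ask how far apart they can be for a general kernel. We prove that a minimax reported regret of $\tilde O(T^a)$, with $a\le 2/3$, forces a minimax sampled regret of $\tilde O(T^{\Psi(a)})$, where
$$\Psi(a)=\frac{3a-a^2-1}{4a-2a^2-1}.$$
Conversely, every exponent between $a$ and $\Psi(a)$ occurs for a continuous kernel on $[0,1]$. For example, reported regret $T^{2/3}$ is compatible with sampled regret $T^{5/7}$ and with no larger power. For $a>2/3$ we determine the largest exponent to within $1/70$, and exactly when non-adaptive exploration is optimal. Finally, we show that GP-EI can be polynomially suboptimal for the reported regret.

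## 1 Introduction

In Gaussian process (GP) bandit optimization, a learner maximizes an unknown function $f$ in a reproducing kernel Hilbert space (RKHS) from noisy evaluations at points $x_1,\dots,x_T$. After round $t$ it may also report a point $x_t^+\in\{x_1,\dots,x_t\}$ as its current answer. With $f^*=\max f$, this gives two performance measures, the *sampled regret* and the *reported regret*:
$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big),\qquad R_T^+=\sum_{t=1}^T\big(f^*-f(x_t^+)\big).$$

Tran-The et al. (2022) prove $R_T^+=O(\gamma_T\sqrt T)$ for GP-EI, where $\gamma_T$ is the maximum information gain. They compare this with known bounds on $R_T$ for other algorithms. Wang et al. (2025) point out that the definitions differ. Under $R_T^+$ exploration is free, so the problem can only be easier. For the standard kernels, however, it is no easier in the minimax sense, up to logarithms (Scarlett et al., 2017; Li and Scarlett, 2022).

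Free exploration helps when some points are poor but informative. An RKHS ball limits this effect. The ball is symmetric, so the informative points can also be the best ones, and choosing among them is then a hard problem in itself. We therefore ask: *for a fixed kernel, can the minimax reported regret be polynomially smaller than the minimax sampled regret, and by how much?* Our contributions are the following.

- We give an algorithm that turns a bound on the minimax reported regret into a bound on the sampled regret, for every continuous kernel (Theorem 1).
- We construct kernels that attain this bound for $a\le2/3$, and all intermediate rates (Theorem 2). To our knowledge, this is the first separation of the two minimax exponents for an RKHS ball.
- We show that GP-EI misses the optimal reported regret on these kernels by a power of $T$ (Theorem 3).

## 2 Preliminaries

### 2.1 Regularity Assumptions

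The domain $\mathcal X$ is a compact metric space, and $k$ is a known continuous kernel with $k(x,x)\le1$. Its RKHS is $H$, with unit ball $\mathbb B$, and $k_x=k(x,\cdot)$. The objective lies in $\mathbb B$, and the observation $y_t$ is $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. Algorithms may be randomized and may know $T$. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors and constants depending on the kernel.

### 2.2 Gaussian process bandit optimization

Let $\mathcal R_T$ and $\mathcal R_T^+$ be the minimax values of $\mathbb E R_T$ and $\mathbb E R_T^+$ over $\mathbb B$. Reporting $x_t$ shows that $\mathcal R_T^+\le\mathcal R_T$. Let $s_n$ be the minimax *simple regret*, that is, the minimax value of $\mathbb E[f^*-f(\hat x)]$ for a point $\hat x$ output after $n$ queries. Then
$$s_n\le \frac{\mathcal R_n^+}{n},\qquad \mathcal R_T^+\le4+3\sum_{0\le i\le\log_2T}2^i s_{2^i}.\tag{1}$$
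For the first inequality, output a uniformly chosen reported point. For the second, in epoch $i$ run a procedure with $2^i$ queries, sample its output, and report that point throughout the next epoch.

We parametrize exponents by
$$a=\frac{1+p}{2+p},\qquad b=\frac{1+q}{2+q}.$$
Regret $T^a$ means that the average regret reaches $\varepsilon$ after $\varepsilon^{-2-p}$ rounds. The relation $b=\Psi(a)$ reads
$$q=p+\frac p{1+p}.\tag{2}$$

Let $\mathcal K$ be the closed convex hull of $\{k_x:x\in\mathcal X\}$, which is compact. For $g\in H$ and $z\in\mathcal K$, define the gap $\Delta_g(z)=\max_{y\in\mathcal K}\langle g,y-z\rangle$. To *query* $z$, draw $x$ from a distribution with $\mathbb E k_x=z$ and sample it. The observation has mean $\langle f,z\rangle$ and sub-Gaussian variance proxy $2$. The expected regret of the query is $\Delta_f(z)$.

### 2.3 Expected Improvement

Let $\mu_t$ and $\sigma_t^2$ be the GP posterior mean and variance with regularization $\lambda=1+2/T$. Let $\gamma_t$ be the maximum of $\frac12\ln\det(I+\lambda^{-1}K_t)$ over kernel matrices of $t$ points. Fix $\delta\in(0,1)$ and put $\omega_t=\sqrt{\gamma_{t-1}+1+\ln(1/\delta)}$. After an arbitrary first point, the GP-EI algorithm of Tran-The et al. (2022) samples a maximizer of
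$$\alpha_t(x)=\mathbb E\big(\mu_{t-1}(x)+\omega_t\sigma_{t-1}(x)G-\mu_t^+\big)_+ .$$
Here $G$ is standard normal and $\mu_t^+=\max_{i<t}\mu_{t-1}(x_i)$. It reports the sampled point with the largest posterior mean.

## 3 The Ladder Algorithm

The algorithm approximates $\mathcal K$ by a sequence of polytopes, each modulo a larger subspace.

**Definition.** Let $g\in\mathbb B$ and $0<\eta\le1/9$. A *$(g,\eta)$-ladder* consists of finite-dimensional subspaces $E_0\subset\dots\subset E_J$, with $1\le J\le1+\log_2(1/\eta)$, and finite sets $S_0,\dots,S_{J-1}\subset\mathcal K$, such that:

- **(L1)** Every $z\in\mathcal K$ is within distance $\eta$ of $E_J$.
- **(L2)** For every $z\in\mathcal K$ and $j<J$, there is $z'\in\operatorname{conv}S_j$ with $\operatorname{dist}(z-z',E_j)\le9\eta$ and $\Delta_g(z')\le\Delta_g(z)+8\eta$.

We fix one such $z'$ and call it $\pi_j(z)$, and we put $\pi_J(z)=0$. The *cost* of the ladder is
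$$(1+\dim E_0)^2+\sum_{j<J}(1+\dim E_{j+1})\ln(2|S_j|).$$

Write $\mathcal C(u)=\{z\in\mathcal K:\Delta_g(z)\le u\}$. Given an accuracy $\varepsilon$, let $W_j$ be the vertex set of the polytope $\operatorname{conv}S_j\cap\mathcal C(\varepsilon+8(j+1)\eta)$. The *test sets* are
$$Z_{j+1}=\{w-\pi_{j+1}(w):w\in W_j\}\qquad(0\le j<J),$$
together with a smallest $19\eta$-net $Z_0$ contained in $\{z-\pi_0(z):z\in\mathcal C(\varepsilon)\}$.

> **Algorithm 1 (Ladder algorithm).** Fix a dense sequence in $\mathbb B$. Set $g=0$ and $\varepsilon=1$. Repeat until $T$ queries have been made:
>
> 1. Set $\eta=\varepsilon/(C_0\ln(3/\varepsilon))$ and take a $(g,\eta)$-ladder of nearly minimal cost.
> 2. Estimate $\langle f,v\rangle$ for every $v\in Z_0\cup\dots\cup Z_J$, using Lemma 4 separately on each test set.
> 3. Replace $g$ by the first element of the dense sequence that agrees with all estimates to within $46\eta$, if there is one.
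> 4. Halve $\varepsilon$.

The absolute constant $C_0$ is chosen so that $1040(J+1)\eta\le\varepsilon$ always holds.

**Comparison with related algorithms.** As in Li and Scarlett (2022), each phase uses maximum-variance designs on nearly optimal points. The difference is that we estimate differences of points, and we pay the union bound over $Z_j$ only in the dimension of $E_j$. The algorithm serves to bound a minimax value, and we make no claim of computational efficiency.

### 3.1 Theoretical Result

**Theorem 1.** *Suppose that $\mathcal R_T^+=\tilde O(T^a)$ with $1/2\le a<1$. Then $\mathcal R_T=\tilde O(T^b)$, where*

1. *$b=\Psi(a)$ if $a\le2/3$;*
2. *$b=\min\left\{\frac{4a-1}{2a+1},\frac1{2-a}\right\}$ if $a>2/3$;*
3. *$b=\Psi(a)$ for every $a$, if simple regret $\tilde O(n^{a-1})$ is attainable with queries fixed in advance;*
4. *$b=a$ if $\mathcal X\subset\mathbb R^d$ and $k$ is Hölder continuous.*

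Standard arguments give weaker bounds. Explore-then-commit gives $q=p+1$. Bounding the information gain by Lemma 1 and applying the tuned GP-UCB bound of Whitehouse et al. (2023) gives $q=2p$. Equation (2) improves on both for every $p>0$. At $a=2/3$ both arguments give $T^{3/4}$, whereas Theorem 1 gives $T^{5/7}$.

### 3.2 Kernels that Separate the Two Regrets

**Theorem 2.** *Let $1/2<a<1$ and $a\le b\le\Psi(a)$. There is a continuous kernel on $[0,1]$, independent of $T$, such that*
$$\mathcal R_T^+=\tilde\Theta(T^a),\qquad\mathcal R_T=\tilde\Theta(T^b).$$
*Its optimal simple regret is attained, up to logarithms, with queries fixed in advance.*

Thus, for $1/2<a\le2/3$, **the pair of exponents $(a,b)$ occurs if and only if $a\le b\le\Psi(a)$.**

For $a>2/3$ we fall short of a full characterization. The exponent in part 2 of Theorem 1 exceeds $\Psi(a)$ by
$$\frac{p(p-1)}{(p^2+4p+2)(3p+4)}\quad(1\le p\le2),\qquad\frac1{(p^2+4p+2)(p+3)}\quad(p\ge2).$$
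This is at most $1/70$, with equality at $p=2$. By part 3, any kernel above the curve $\Psi$ would need adaptive queries to attain its simple regret.

**Theorem 3.** *Let $1/2<a\le2/3$, and take the kernel of Theorem 2 with $b=\Psi(a)$. For each $\delta\in(0,1)$ there is $c>0$ with the following property. For all large $T$, there is $f\in\mathbb B$ on which GP-EI has*
$$R_T^+\ge cT^{\Psi(a)}$$
*with probability at least $(1-\delta)/2$. The same holds, whatever the reporting rule, for every algorithm that guarantees $R_T=\tilde O(\gamma_T\sqrt T)$ on $\mathbb B$ with probability $1-\delta$.*

### 3.3 Proof Sketch for Theorem 1

Complete proofs are in Appendices A and B. There are three steps.

**Bounding the dimension.** Small simple regret places $\mathcal K$ within distance $r$ of a subspace of dimension about $r^{-p}$.

**Bounding the number of vertices.** In the directions orthogonal to that subspace, $n$ queries carry at most $r\sqrt n$ nats of information. Yet $n\approx\eta^{-2-p}$ queries suffice to optimize to accuracy $\eta$. So, modulo the subspace, $\mathcal K$ is close to a polytope with about $e^{2r\sqrt n}$ vertices. The approximation also preserves the estimated gap, which keeps all queries nearly optimal.

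**Balancing the costs.** The bottom of the ladder costs $r_0^{-2p}$, and the level with radius $r$ costs $r^{1-p}\sqrt n$. For $p\le1$ the latter is largest at $r=r_0$. Equating the two gives (2).

### 3.4 Proof Sketch for Theorems 2 and 3

The feature set contains small Euclidean balls of growing dimension, and longer coordinate vectors that we call probes. One further coordinate allows $f$ to lower the value of all probes by a constant. Under $R_T^+$ the probes are free, and they locate the best point of a ball quickly. Under $R_T$ they are too expensive, and the learner must use the ball itself. GP-EI has small sampled regret, so it uses too few probes. Details are in Appendices C and D.

## 4 Related works

Bubeck et al. (2011) relate simple and cumulative regret. For continuous-armed bandits they show that one can be minimized if and only if the other can. Avner et al. (2012) decouple the queried arm from the rewarded arm in adversarial bandits. Brukhim et al. (2025) show that, for general function classes, optimal query complexity can be incompatible with sublinear regret. These works do not compare the two minimax exponents of an RKHS ball.

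Ma and Scarlett (2026) prove a lower bound $\Omega(\sqrt{T\gamma_T/\log T})$ on the sampled regret for all nonconstant continuous kernels. Our Lemma 1 is a simple-regret statement of the same kind, and we do not claim it as a main contribution. Its proof uses the optimal designs of Kiefer and Wolfowitz (1960), regularized as in Camilleri et al. (2021). Lemma 4 is the maximum-variance argument of Vakili et al. (2021).

Informative but costly actions are a known device (Lattimore and Szepesvári, 2017; Hao et al., 2020). The difficulty of the Euclidean ball and the role of the shape of the action set are also known (Rusmevichientong and Tsitsiklis, 2010; Shamir, 2015). Xu (2026) glues finite blocks into one kernel to separate GP-UCB from the minimax rate. Our construction combines these ideas. Maiti et al. (2026) study the value of adaptive queries in linear bandits, which bears on our remaining case $a>2/3$.

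Lemma 2 uses the gradient descent bound of Cesa-Bianchi et al. (1996). Lemma 3 is related to the fractional covering argument of Chen et al. (2024).

## 5 Conclusion

Reported and sampled regret have the same minimax exponent for Hölder kernels in fixed dimension, but not for all continuous kernels. For $a\le2/3$, the largest possible sampled exponent is exactly $\Psi(a)$. GP-EI can miss the optimal reported exponent by this whole margin. Whether adaptive exploration permits a larger separation for $a>2/3$ remains open.

# Supplementary Material

We write $P_f$ for the law, under $f$, of the transcript of a procedure, including its random seed. The orthogonal projection onto a subspace $F$ is $\Pi_F$.

## A Auxiliary Lemmas

We use two standard facts. By data processing, every event $A$ satisfies
$$P(A)\ln\frac1{Q(A)}\le \mathrm{KL}(P\|Q)+\ln2.\tag{3}$$
Next, let $v_1,\dots,v_N$ have norm at most $2$ and lie within distance $\tau$ of a subspace $E$. Fischer's inequality for the blocks $E$ and $E^\perp$ gives
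$$\ln\det\Big(I+\sum_t v_t\otimes v_t\Big)\le\dim E\cdot\ln(1+4N)+N\tau^2.\tag{4}$$

**Lemma 1.** *Put $\bar s_n=\max\{16s_n,2/\sqrt n\}$. There is a subspace $E$ with $\dim E\le2n\bar s_n^2$ such that every point of $\mathcal K$ is within $\sqrt2\,\bar s_n$ of $E$. Consequently $\gamma_n=\tilde O(n\bar s_n^2)$.*

*Proof.* For a probability measure $\nu$ on $\mathcal X$, put $\Sigma=\int k_x\otimes k_x\,d\nu$ and $V=I+n\Sigma$. Choose $\nu$ to maximize $\ln\det V$, which is possible by weak compactness. Let $\sigma^2=\int\langle k_x,V^{-1}k_x\rangle\, d\nu$. Differentiating towards a point mass shows that $\langle k_x,V^{-1}k_x\rangle\le\sigma^2$ for all $x$. Equality therefore holds $\nu$-almost everywhere.

Let $E$ be spanned by the eigenvectors of $V$ with eigenvalue at least $2$. Since $n\sigma^2=\operatorname{tr}(I-V^{-1})$, we have $\dim E\le2n\sigma^2$. Also $\operatorname{dist}(k_x,E)^2\le2\sigma^2$, and this extends to $\mathcal K$ by convexity.

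It remains to show that $\sigma\le16s_n$ when $\sigma>2/\sqrt n$. For $u\in\mathcal X$, let $f_u=V^{-1}k_u/(4\sigma)\in\mathbb B$. Then $|f_u|\le\sigma/4$, and $f_u(u)=\sigma/4$ for $\nu$-almost every $u$. Since $n\Sigma\preceq V$, every $x$ satisfies
$$\int f_u(x)^2\,d\nu(u)=\frac{\langle V^{-1}k_x,\Sigma V^{-1}k_x\rangle}{16\sigma^2}\le\frac1{16n}.$$
Thus any $n$-query procedure has $\int\mathrm{KL}(P_0\|P_{f_u})\,d\nu\le1/32$. By Pinsker's inequality, the average total variation distance is at most $1/8$. Hence
$$\int\mathbb E_{f_u}f_u(\hat x)\,d\nu\le\int\mathbb E_0f_u(\hat x)\,d\nu+\frac\sigma{16}\le\frac1{4\sqrt n}+\frac\sigma{16}\le\frac{3\sigma}{16}.$$
So $s_n\ge\sigma/16$. The bound on $\gamma_n$ follows from (4). ∎

**Lemma 2.** *Let $F\subset H$ be a closed subspace. Suppose that the queries of a procedure always satisfy $\sum_t\|\Pi_Fk_{x_t}\|^2\le\Lambda$, where $\Lambda>0$. Then for every $f_0\in H$ there is a law $Q$ such that*
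$$\mathrm{KL}(P_{f_0+h}\|Q)\le\sqrt\Lambda\qquad\text{for all }h\in F\cap\mathbb B.$$

*Proof.* Put $z_t=\Pi_Fk_{x_t}$, $h_1=0$, and
$$h_{t+1}=h_t+\Lambda^{-1/2}\big(y_t-f_0(x_t)-h_t(x_t)\big)z_t .$$
Under $Q$, the procedure receives $y_t\sim\mathcal N(f_0(x_t)+h_t(x_t),1)$. With $e_t=\langle h-h_t,z_t\rangle$, the divergence is $\frac12\sum_t\mathbb Ee_t^2$, where expectations are under $P_{f_0+h}$. Since $\|z_t\|^2\le\min\{1,\Lambda\}\le\sqrt\Lambda$,
$$\begin{aligned}\mathbb E\|h-h_{t+1}\|^2-\mathbb E\|h-h_t\|^2&=-2\Lambda^{-1/2}\mathbb Ee_t^2+\Lambda^{-1}\mathbb E\big[(e_t^2+1)\|z_t\|^2\big]\\&\le-\Lambda^{-1/2}\mathbb Ee_t^2+\Lambda^{-1}\mathbb E\|z_t\|^2.\end{aligned}$$
Summing over $t$ gives $\sum_t\mathbb Ee_t^2\le2\sqrt\Lambda$. ∎

**Lemma 3.** *Let $F$ be a finite-dimensional subspace, and let a procedure have expected simple regret at most $\eta\le1$ on $\mathbb B$. Suppose that for every $f_0\in H$ there is a law $Q$ with $\mathrm{KL}(P_{f_0+h}\|Q)\le L$ for all $h\in F\cap\mathbb B$. Then for every $g\in\mathbb B$ there is a finite set $S\subset\mathcal K$ with*
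$$\ln|S|\le2L+O\big(\ln((2+\dim F)/\eta)\big)$$
*and the following property. Every $z\in\mathcal K$ admits $z'\in\operatorname{conv}S$ with $\|\Pi_F(z-z')\|\le8\eta$ and $|\langle g,z-z'\rangle|\le8\eta$.*

*Proof.* Take $\eta$-nets of $[-1,1]$ and of $F\cap\mathbb B$, of sizes at most $3/\eta$ and $(3/\eta)^{\dim F}$. Fix $u$ in the first net, and let $Q$ be the law associated with $f_0=ug/2$.

For $h$ in the second net, $(ug+h)/2$ lies in $\mathbb B$. Under this objective, Markov's inequality shows that the output is $4\eta$-optimal for $ug+h$ with probability at least $1/2$. By (3), the same event has $Q$-probability at least $e^{-2L}/4$.

Draw $\lceil4e^{2L}(1+\dim F\cdot\ln(3/\eta))\rceil$ independent outputs under $Q$. By a union bound, with positive probability they include a $4\eta$-optimal point for every $h$ in the net. Fix such a collection for each $u$, and let $S$ consist of the features of all these points.

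By the net property, $S$ contains an $8\eta$-optimal point of $ug+h$ for all $|u|\le1$ and $h\in F\cap\mathbb B$. Now map $z$ to $(\langle g,z\rangle,\Pi_Fz)\in\mathbb R\oplus F$. The support functions of the images of $\mathcal K$ and $\operatorname{conv}S$ differ by at most $8\eta$ on unit vectors. Their Hausdorff distance is therefore at most $8\eta$. ∎

**Lemma 4.** *Let $\mathcal C\subset\mathcal K$, and let $Z$ be a finite set of differences of points of $\mathcal C\cup\{0\}$. Suppose that $Z$ lies within distance $\tau\le1$ of a subspace of dimension $m$. Then*
$$O\Big(\frac{1+m}{\tau^2}\ln\frac{2+m}\tau\,\ln\frac{2|Z|}{\delta'}\Big)$$
*queries in $\mathcal C$ suffice to estimate all $\langle f,v\rangle$, $v\in Z$, to within $5\tau$, with probability at least $1-\delta'$.*

*Proof.* Put $V_0=I$. Choose $v_t\in Z$ to maximize $\langle v,V_{t-1}^{-1}v\rangle$, and let $V_t=V_{t-1}+v_t\otimes v_t$. Stop at the least $N\ge1$ with $(1+m)\ln(1+4N)\le N\tau^2$. Put $\sigma^2=\max_{v\in Z}\langle v,V_N^{-1}v\rangle$.

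The successive maxima are nonincreasing, and $\ln(1+s)\ge s/3$ on $[0,4]$. By (4),
$$N\sigma^2/3\le\ln\det V_N\le2N\tau^2,$$
so $\sigma^2\le6\tau^2$.

Measure each $v_t$ by querying its two endpoints and subtracting. The endpoint $0$ needs no query. Average $M=\lceil8\ln(2|Z|/\delta')\rceil$ repetitions to obtain $\bar y_t=\langle f,v_t\rangle+\xi_t$. The design is deterministic, so the $\xi_t$ are independent, with variance proxy $4/M$. For $\hat f=V_N^{-1}\sum_t\bar y_tv_t$ and $v\in Z$,
$$\langle\hat f-f,v\rangle=-\langle f,V_N^{-1}v\rangle+\sum_t\xi_t\langle v_t,V_N^{-1}v\rangle .$$
The first term is at most $\sigma$ in absolute value. The second has variance proxy $4\sigma^2/M$, so it exceeds $\sigma$ in absolute value with probability at most $\delta'/|Z|$. Finally, $2\sigma\le5\tau$. ∎

## B Proof of Theorem 1

We first bound the regret in terms of the cost of a ladder. We then construct ladders of small cost.

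### B.1 Upper bounding the regret of Algorithm 1

**Lemma 5.** *If $(g,\eta)$-ladders of cost $\tilde O(\eta^{-q})$ exist uniformly in $g\in\mathbb B$, then $\mathcal R_T=\tilde O(T^{(1+q)/(2+q)})$.*

*Proof.* We show that, unless an estimate fails, each phase begins with
$$|\Delta_g(z)-\Delta_f(z)|\le\tfrac12\Delta_f(z)+\varepsilon\qquad\text{for all }z\in\mathcal K.\tag{5}$$
This holds initially, because $\Delta_0=0$ and $\Delta_f\le2$.

**The length of a phase.** The polytope defining $W_j$ is $\operatorname{conv}S_j$ cut by one half-space. Each of its vertices is an old vertex or the crossing point of an edge. Hence $|Z_{j+1}|\le|S_j|^2$.

The vectors $z-\pi_0(z)$ have norm at most $2$ and lie within $9\eta$ of $E_0$. A maximal subset whose projections on $E_0$ are $\eta$-separated is a $19\eta$-net. Hence $\ln|Z_0|\le\dim E_0\cdot\ln(5/\eta)$.

Each $Z_j$ lies within $9\eta$ of $E_j$. Since $8J\eta\le\varepsilon$, all endpoints lie in $\mathcal C(2\varepsilon)\cup\{0\}$. Apply Lemma 4 with $\tau=9\eta$ and $\delta'=T^{-2}/(J+1)$. The phase takes $\tilde O(\varepsilon^{-2-q})$ queries. By (5), each has expected regret at most $6\varepsilon$.

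**The error on $\mathcal C(\varepsilon)$.** Suppose that all estimates are accurate to $45\eta$. Then every element within $\eta/2$ of $f$ passes the test in step 3, so that step finds some $g'$. Put $h=g'-f$. We have $\|h\|\le2$, and $|\langle h,v\rangle|\le91\eta$ on every test set.

For $w\in W_j$ with $j<J-1$, (L2) gives $\pi_{j+1}(w)\in\operatorname{conv}W_{j+1}$. Downward induction on $j$ therefore gives $|\langle h,w\rangle|\le91(J-j)\eta$ on $W_j$. Likewise $\pi_0(z)\in\operatorname{conv}W_0$ for $z\in\mathcal C(\varepsilon)$. For such $z$,
$$|\langle h,z\rangle|\le91\eta+2\cdot19\eta+91J\eta\le130(J+1)\eta\le\varepsilon/8.$$

**The error on $\mathcal K$.** Let $z_g$ maximize $g$ on $\mathcal K$, and put $D(z)=\langle h,z-z_g\rangle$. If $\Delta_g(z)>\varepsilon$, then $z_g+\frac{\varepsilon}{\Delta_g(z)}(z-z_g)$ lies in $\mathcal C(\varepsilon)$. Using (5), every $z\in\mathcal K$ therefore satisfies
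$$|D(z)|\le\tfrac14\max\{\varepsilon,\Delta_g(z)\}\le\tfrac38\Delta_f(z)+\tfrac\varepsilon4 .$$
Moreover,
$$\Delta_{g'}(z)-\Delta_f(z)=-D(z)+\max_{y\in\mathcal K}\big(D(y)-\Delta_f(y)\big).$$
The maximum is at most $\varepsilon/4$. Taking $y$ to be a maximizer of $f$ shows that it is at least $-\varepsilon/4$. Thus (5) holds for $g'$ and $\varepsilon/2$.

**Summing over phases.** Put $\varepsilon_*=T^{-1/(2+q)}$. The phases with $\varepsilon\ge\varepsilon_*$ contribute $\tilde O(\varepsilon_*^{-1-q})$, and the remaining rounds contribute at most $6\varepsilon_*T$. The total failure probability is at most $1/T$, which contributes at most $2$. ∎

### B.2 Upper bounding the cost of a ladder

By (1), $s_n=\tilde O(n^{-1/(2+p)})$. So for each $r\in(0,1]$ there is $n(r)=\tilde O(r^{-2-p})$ with $\bar s_{n(r)}\le r/2$. By Lemma 1, $\mathcal K$ lies within distance $r$ of a subspace $E(r)$ of dimension $\tilde O(r^{-p})$.

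Fix $g$ and $\eta$, and put
$$n=n(\eta),\qquad r_0=\eta^{(2+p)/(2+2p)},\qquad r_j=2^{-j}r_0 .$$
Let $J\ge1$ be least with $r_J\le\eta$, so that $r_J\ge\eta/2$. Let $E_j=E(r_0)+\dots+E(r_j)$. Then $\dim E_j=\tilde O(r_j^{-p})$, and (L1) holds.

For $j<J$, put $F_j=E_J\cap E_j^\perp$. Every feature satisfies $\|\Pi_{F_j}k_x\|\le r_j$. Since $s_n<\eta$, Lemmas 2 and 3 apply with $L=r_j\sqrt n$ and give a set $S_j$. It satisfies (L2), because
$$\operatorname{dist}(z-z',E_j)^2=\|\Pi_{F_j}(z-z')\|^2+\operatorname{dist}(z-z',E_J)^2\le64\eta^2+4\eta^2 .$$
Up to logarithms, the cost of this ladder is at most
$$\underbrace{r_0^{-2p}}_{\text{Term 1}}+\underbrace{\max_{j<J}\,r_j^{1-p}\,\eta^{-1-p/2}}_{\text{Term 2}}+\eta^{-p}.$$
Term 1 equals $\eta^{-p-p/(1+p)}$, which dominates $\eta^{-p}$.

**Part 1 ($p\le1$).** Term 2 is largest at $j=0$. Since $\eta^{-1-p/2}=r_0^{-1-p}$, it then equals Term 1. Lemma 5 gives (2).

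**Part 2 ($p>1$).** Both terms are $O(\eta^{-3p/2})$. Lemma 5 gives $q=3p/2$, that is, $b=(4a-1)/(2a+1)$. Alternatively, exploring for $N=\lfloor T^{1/(2-a)}\rfloor$ rounds and then committing gives $\mathcal R_T\le2N+Ts_N=\tilde O(T^{1/(2-a)})$.

**Part 3 (fixed queries).** Take a fixed design of size $n=\tilde O(\eta^{-2-p})$ with simple regret at most $\eta$, and put $A=\sum_tk_{x_t}\otimes k_{x_t}$. The compression of $A$ to $E_j^\perp$ has trace at most $nr_j^2$. Add its leading $\lceil r_j^{-p}\rceil$ eigenvectors to $E_j$ and to all later subspaces. Doing this for every $j$ preserves the dimension bounds.

Every $h\in\mathbb B$ orthogonal to the enlarged $E_j$ now satisfies
$$\mathrm{KL}(P_{f_0+h}\|P_{f_0})=\tfrac12\langle h,Ah\rangle\le nr_j^{2+p}.$$
Apply Lemma 3 with this value of $L$. Term 2 becomes $\max_jnr_j^2=nr_0^2=\tilde O(r_0^{-2p})$. So (2) holds for every $p$.

**Part 4 (Hölder kernels).** The set $\{k_x\}$ has an $\eta$-net $S_0$ of size polynomial in $1/\eta$. Take $J=1$, $E_0=\{0\}$ and $E_1=E(\eta)$. This ladder has cost $\tilde O(\eta^{-p})$, so $q=p$. ∎

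## C Proof of Theorem 2

Here $p>0$ and $p\le q\le p+p/(1+p)$. For $j\ge1$, put
$$m_j=2^j,\qquad r_j=\tfrac14m_j^{-1/p},\qquad\rho_j=\tfrac14m_j^{-2/q}.$$
Since $q\le2p$, we have $\rho_j\le r_j$. Let $H=\mathbb Re_0\oplus\bigoplus_jH_j$, where $H_j$ has orthonormal basis $e_{j,1},\dots,e_{j,m_j}$. Let $\mathcal K$ be the closed convex hull of the following *generators*:

- the *ball points* $\frac14e_0+y$, with $y\in H_j$ and $\|y\|\le\rho_j$;
- the *probes* $\frac34e_0\pm r_je_{j,i}$;
- their *centers* $\frac14e_0$ and $\frac34e_0$.

The radii tend to zero, so $\mathcal K$ is compact. Being convex, it is connected and locally connected. The Hahn–Mazurkiewicz theorem therefore gives a continuous surjection $\psi:[0,1]\to\mathcal K$.

Define $k(x,x')=\langle\psi(x),\psi(x')\rangle$. Its RKHS is $H$, its feature set is $\mathcal K$, and $1/16\le k(x,x)\le1$. We identify points with their features.

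Given $\eta$, *retain* the centers, the ball points with $\rho_j>\eta$, and the probes with $r_j>\eta$. Every other generator is within $\eta$ of its center. Retained balls have $m_j\le\eta^{-q/2}$, and retained probes have $m_j\le\eta^{-p}$.

### C.1 Bounding the reported regret

**Upper bound.** Let $n=\lceil\eta^{-2-p}\rceil$. Sample $\frac34e_0$ a total of $n$ times, and sample each retained probe of block $j$ a total of $\lceil n/m_j\rceil$ times. This fixed design uses $\tilde O(n)$ queries.

Differences of opposite probes estimate each coordinate of $f$ in $H_j$, with centered Gaussian error of variance at most $m_j/(nr_j^2)$. The expected maximum error over the retained generators is thus at most
$$\frac1{\sqrt n}+\sum_{j:\,r_j>\eta}\sqrt{\frac{2m_j\ln(2m_j)}n}+\sum_{j:\,\rho_j>\eta}\frac{\rho_jm_j}{r_j\sqrt n}.$$
The first two terms are $\tilde O(\eta)$. The last sum has $O(\ln(1/\eta))$ summands, and each satisfies
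$$\frac{m_j^{1+1/p-2/q}}{\sqrt n}\le\max\big\{1,\eta^{1-q(1+p)/(2p)}\big\}\,\eta^{1+p/2}\le\eta ,$$
because $q(1+p)\le p(2+p)$. The best estimated retained generator therefore has expected regret $\tilde O(\eta)$. Hence $s_n=\tilde O(n^{-1/(2+p)})$, and (1) gives $\mathcal R_T^+=\tilde O(T^a)$.

**Lower bound.** Let $E$ be the subspace of Lemma 1. Each $r_je_{j,i}$ is half the difference of two probes, so it lies within $\sqrt2\,\bar s_n$ of $E$. Therefore
$$m_j-2n\bar s_n^2\le\sum_i\operatorname{dist}(e_{j,i},E)^2\le\frac{2m_j\bar s_n^2}{r_j^2}.$$
Choosing $m_j\asymp n^{p/(2+p)}$ gives $\bar s_n=\Omega(n^{-1/(2+p)})$. Since $p>0$, this exceeds $2/\sqrt n$ for large $n$, so the same bound holds for $s_n$. By (1), $\mathcal R_T^+=\Omega(T^a)$.

### C.2 Bounding the sampled regret

**Upper bound.** Take $J=1$. Let $E_0$ be spanned by $e_0$ and the retained ball points, and let $E_1$ be spanned by all retained generators. Then (L1) holds. Let $S_0$ consist of the centers, the retained probes, and a maximizer $z_g$ of $g$ among the retained ball points, if there are any.

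To verify (L2), send each retained ball point to $z_g$. The difference lies in $E_0$, and the gap does not increase. Send each discarded generator to its center, and leave the other generators fixed. The points satisfying (L2) form a closed convex set, so (L2) holds on $\mathcal K$.

The cost is $\tilde O(\eta^{-q}+\eta^{-p})$. Lemma 5 gives $\mathcal R_T=\tilde O(T^b)$.

**Lower bound.** We prove a trade-off between the two regrets.

**Lemma 6.** *Put $\beta=\frac{q(1+p)}{p(2+q)}$. For each $\kappa\in(0,1)$ there is $c>0$ such that, for all large $T$ and every algorithm, some $f\in\mathbb B$ satisfies*
$$P_f\big(R_T\le cT^\beta\ \text{ and }\ R_T^+<cT^b\big)\le\kappa .$$

*Proof.* Put $c_0=(\kappa/32)^2$, and take the least $j$ with $T\rho_j^2\le c_0m_j^2$. Write $m,r,\rho$ for $m_j,r_j,\rho_j$, and put $U=c_0m^2/r^2$. Then $m^{2+4/q}\asymp T$, so $\rho T\asymp T^b$ and $U\asymp T^\beta$.

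Draw $\xi$ uniformly from $\{\pm1\}^m\subset H_j$, and let
$$f_\xi=-\tfrac12e_0+\frac{\xi}{2\sqrt m}\in\mathbb B .$$
For $z\in\mathcal K$, put $w(z)=2\langle z,e_0\rangle-\frac12\in[0,1]$. By convexity, $\Pi_{H_j}z=w(z)u+(1-w(z))y$ for some $u,y$ with $\|u\|_1\le r$ and $\|y\|\le\rho$. Since $r\le1/4$, the maximum of $f_\xi$ is $-\frac18+\frac\rho2$, and
$$\|\Pi_{H_j}z\|^2\le w(z)r^2+\rho^2,\qquad\Delta_{f_\xi}(z)\ge\frac{w(z)}8+\Big(\frac\rho2-\frac{\langle\xi,(1-w(z))y\rangle}{2\sqrt m}\Big).\tag{6}$$
The term in parentheses is nonnegative. For each fixed $z$, Hoeffding's inequality gives
$$\Pr_\xi\big(\Delta_{f_\xi}(z)<\rho/4\big)\le e^{-m/8}.\tag{7}$$

Modify the algorithm as follows. If its next query would raise $\sum_tw(x_t)$ above $U$, it samples and reports $\frac14e_0$ from then on. By (6), the modified algorithm always satisfies $\sum_t\|\Pi_{H_j}x_t\|^2\le2c_0m^2$. Lemma 2 gives a law $Q$, independent of $\xi$, with $\mathrm{KL}(P_{f_\xi}\|Q)\le\sqrt{2c_0}\,m$.

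Let $A$ be the event $R_T^+<\rho T/4$. It says that the average reported point has gap below $\rho/4$. If the transcript is drawn from $Q$ independently of $\xi$, then $A$ has probability at most $e^{-m/8}$ by (7). Applying (3) to the joint laws of $\xi$ and the transcript gives
$$P(A)\le8\sqrt{2c_0}+\frac{8\ln2}m\le\kappa$$
for large $T$.

By (6), the modification is never triggered when the original algorithm has $R_T\le U/8$. So for some $\xi$, the original algorithm has both $R_T\le U/8$ and $R_T^+<\rho T/4$ with probability at most $\kappa$. ∎

Since $q\ge p$, we have $\beta\ge b$. Applying Lemma 6 with $x_t^+=x_t$ and $\kappa=1/2$ gives $\mathcal R_T=\Omega(T^b)$. This completes the proof of Theorem 2. ∎

## D Proof of Theorem 3

Lemma 1 and Section C.1 give $\gamma_T=\tilde O(T^{2a-1})$. Since $a\le2/3$, it follows that $\gamma_T\sqrt T=\tilde O(T^{5/6})$. On the other hand, (2) and $p\le1$ give
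$$\beta=1-\frac1{p+4+2/p}\ge\frac67>\frac56 .$$
An algorithm with the stated guarantee thus has $R_T\le cT^\beta$ with probability at least $1-\delta$, for large $T$. Lemma 6 with $\kappa=(1-\delta)/2$ proves the claim for it.

It remains to show that GP-EI has this guarantee for the *sampled* regret. Put $v_t=\omega_T\sigma_{t-1}(x_t)$. Lemma 4 of Chowdhury and Gopalan (2017) gives $\sum_t\sigma_{t-1}(x_t)=O(\sqrt{T\gamma_T})$, so $\sum_tv_t=O(\gamma_T\sqrt T)$. By their Theorem 2, with probability at least $1-\delta$,
$$|f(x)-\mu_{t-1}(x)|\le(1+\sqrt2\,\omega_t)\sigma_{t-1}(x)\le3\omega_t\sigma_{t-1}(x)$$
for all $x$ and $t\le T$. We work on this event. For $t\ge2$, put $d_t=\mu_{t-1}(x_t)-\mu_t^+$. Then
$$f^*-f(x_t)\le\underbrace{(f^*-\mu_t^+)}_{\text{Term 3}}+\underbrace{(-d_t)}_{\text{Term 4}}+3v_t .$$
Let $\Phi$ and $\phi$ denote the standard normal distribution function and density.

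**Bounding Term 3.** We follow the argument of Tran-The et al. (2022). At a maximizer $x^*$, the Gaussian prediction exceeds $f^*$ with probability at least $\Phi(-3)$. Thus
$$\Phi(-3)(f^*-\mu_t^+)\le\alpha_t(x^*)\le\alpha_t(x_t)\le(d_t)_++v_t .$$
Put $\ell_t=f(x_t)-3v_t$. Posterior variances decrease with $t$, so $\mu_t^+\ge\max_{i<t}\ell_i$. Also $\mu_{t-1}(x_t)\le\ell_t+6v_t$. Hence
$$(d_t)_+\le\Big(\ell_t-\max_{i<t}\ell_i\Big)_++6v_t .$$
The first part telescopes to at most $2+3v_1$. So Term 3 sums to $O(\gamma_T\sqrt T)$.

**Bounding Term 4.** We compare with the incumbent point, as in Wang and de Freitas (2014). Since $\lambda\ge1$, we have $\sigma_{t-1}^2(x)\ge k(x,x)/t\ge1/(16t)$. The EI at the incumbent point is therefore at least $\omega_t\phi(0)/(4\sqrt t)$.

If $d_t<0$, put $u=-d_t/(\omega_t\sigma_{t-1}(x_t))$. Then $\alpha_t(x_t)\le\omega_t\phi(u)$. Since $x_t$ maximizes $\alpha_t$, we obtain $u^2\le\ln(16t)$, and so $-d_t\le v_t\sqrt{\ln(16t)}$.

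Summing over $t$ gives $R_T=O(\gamma_T\sqrt{T\ln T})$, as required. ∎
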